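\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}{Example}
\newcommand{\QED}{\hspace*{\fill}$\Box$}
\newcommand{\QEX}{\hspace*{\fill}$\blacksquare$}
\newcommand{\T}{{\mathcal T}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Cl}{{\mathfrak R}}
\newcommand{\Met}{{\sf Met}}
\newcommand{\ol}{\overline}

\begin{document}
\title{Second-Order Entailment with Bounded Conclusions or Guarded Premises\\
{\small (with Applications to Inclusion of Geometric Graph Classes)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounded Conclusions and Guarded Premises}
\institute{}
\maketitle

\begin{abstract}
We study entailments $\exists\ol P\,F_1\models_{\T}\exists\ol Q\,F_2$ with
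universal $F_1,F_2$. The theory $\T$ extends a decidable base theory by
base-valued functions and predicates on an uninterpreted sort of points, and
the quantified predicates take points as arguments. Peuter, Marohn and
Sofronie-Stokkermans decide such entailments when both sides have universal
first-order equivalents. We show that the assumption on the premise can be
dropped and that the assumption on the conclusion is then necessary: for a
fixed conclusion, entailment from arbitrary premises is decidable if and only
if that conclusion has a universal equivalent. For guarded premises over the
reals, with or without metric axioms, we remove both assumptions and reduce
entailment to satisfiability of a constraint system without uninterpreted
functions. If the two formulae use numbers only in comparisons, this case is
decidable and 2NEXPTIME-complete.
\end{abstract}

\section{Introduction}

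Graph classes which model wireless networks are often described by universal
axioms about distances and edges, followed by a transformation such as
symmetrization. The original edge relation is then existentially quantified, so
an inclusion between two classes is an entailment
$\exists\ol P\,F_1\models_{\T}\exists\ol Q\,F_2$. We call its two sides the
{\em premise} and the {\em conclusion}.

Peuter, Marohn and Sofronie-Stokkermans \cite[Section 6]{PMS} consider
theories $\T$ which extend a decidable base theory by universally axiomatized
functions and predicates on uninterpreted sorts. Given universal first-order
equivalents of {\em both} sides, they decide the entailment. If the base theory
has quantifier elimination, they also derive constraints on parameters under
which it holds. They leave open how to proceed when eliminating the predicates
produces a fixpoint instead of a formula.

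\smallskip\noindent
We address this question for quantified predicates whose arguments are
{\em points}, i.e.\ elements of the uninterpreted sort. Our results are the
following:
\begin{itemize}
\item A universal equivalent of the conclusion alone suffices for deciding
entailment and computing weakest constraints (Theorem~\ref{bounded}).
\item This condition is exact. For {\em every} fixed conclusion without a
universal equivalent, entailment from arbitrary premises is $\Pi^0_1$-complete
(Theorem~\ref{exact}).
\item For {\em guarded} premises over the reals, possibly with metric axioms,
neither side needs a first-order equivalent. Entailment of an arbitrary
conclusion reduces to a satisfiability problem over the reals from which the
points and all uninterpreted functions have disappeared
(Theorem~\ref{reduction}).
\item If, in addition, both sides use numbers only in comparisons, entailment
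is decidable and 2NEXPTIME-complete (Theorem~\ref{decide}), and the weakest
comparison constraint on numerical constants is computable
(Corollary~\ref{params}). Allowing addition makes entailment undecidable.
\end{itemize}

\noindent{\em Related work.}
Without base theory and functions, our formulae are the sentences of the logic
SNP, and entailment is called containment. It is undecidable already for the
Datalog fragment \cite{Shmueli}. Forcing a successor chain by a reachability
condition is a familiar source of undecidability \cite{IRRSY}.
Theorem~\ref{exact} extracts such a chain from any conclusion without a
universal equivalent. For Datalog, there are also decidability results which
restrict only the side corresponding to our premise \cite{Courcelle,BKR}.

The closest positive result is due to Barsukov, Pinsker and Rydval \cite{BPR}.
They show that containment is in 2NEXPTIME when both sentences belong to
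guarded monotone SNP (GMSNP), matching a lower bound of Bourhis and Lutz
\cite{BL}. Theorem~\ref{decide} has the same bound and contains this result. It
admits every SNP conclusion, a larger class of premises, comparisons between
real-valued functions, and metric axioms.

We follow the strategy of \cite{BPR}: expand the models of the premise to a
Ramsey class, then make a solution canonical in the sense of \cite{BPT}.
Predicates for pieces of forbidden patterns come from \cite{CSS,HN}, and the
Ramsey theory of metric spaces from \cite{Nesetril,HN}. Voigt \cite{Voigt} uses
Ramsey's theorem to obtain uniform interpretations of predicates on the reals.
What we add to these techniques is the reduction to the base theory and a choice
of values for which the triangle inequality does not obstruct that last step.

\medskip\noindent{\em Structure of the paper.}
Section~\ref{motivation} gives a motivating example and Section~\ref{prelim}
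fixes the setting. Section~\ref{arbitrary} treats arbitrary premises and
Section~\ref{guarded} guarded ones. Section~\ref{application} returns to graph
classes, and Section~\ref{conclusions} lists what remains open.

\section{Motivation}\label{motivation}

{\bf Graph classes.} The classes in \cite{PMS} are given by universally closed
inclusion, exclusion and transfer axioms:
\[
\begin{array}{c}
\pi^i(u,v)\to E(u,v),\qquad \pi^e(u,v)\to\neg E(u,v),\\[2pt]
\pi^t(u,w,v)\wedge E(u,v)\to E(u,w).
\end{array}
\]
The transformations $\cdot^-$ and $\cdot^+$ replace $E$ by $E\cap E^{-1}$ and
$E\cup E^{-1}$. Even simple geometric conditions can prevent the elimination of
$E$.

\begin{ex}\label{relay}{\em
Let $d$ be a metric and $r$ a range function. Take $u\ne v\wedge d(u,v)\le1$
for $\pi^i$, $d(u,v)>r(u)$ for $\pi^e$, and $d(v,w)\le 1$ for $\pi^t$. Thus a
signal which reaches $v$ is relayed to the nodes near $v$. Let $\Phi_{\sf rel}$
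state that some $E$ satisfies the three axioms.

Consider the points $0,\dots,n$ of the real line, where $n\ge2$, with
$r(0)=n-1$ and $r(i)=n$ for $i>0$. The axioms both force and forbid $E(0,n)$,
so $\Phi_{\sf rel}$ fails. After deleting any point $j$, the relation defined
by $u\ne0\vee v<j$ satisfies them. Counterexamples to $\Phi_{\sf rel}$ may
therefore need arbitrarily many points, and $\Phi_{\sf rel}$ has no universal
equivalent.}\QEX
\end{ex}

\section{Theories and symbol elimination}\label{prelim}

{\bf Theories.} A base theory $\T_0$ is given by a class of
$\Pi_0$-structures, possibly a single one. It is {\em decidable} if
satisfiability of $\Pi_0$-sentences in this class is decidable. The signature
$\Pi$ adds a sort of points and finitely many predicate and function symbols.
Their arguments are points, the functions have values in base sorts, and arity
$0$ is allowed.

All structures have a model of $\T_0$ as base part and a non-empty set of
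points. A structure is {\em finite} if it has finitely many points.
Substructures keep the base part, and $\A[\ol a]$ is the substructure whose
points are the entries of $\ol a$.

A {\em matrix} is a formula whose free variables are point variables and whose
quantifiers, if any, range over base sorts. A {\em universal sentence} has the
form $\forall\ol x\,\phi$ with a matrix $\phi$. A {\em specification} has the
form $\exists\ol P\,\forall\ol x\,\phi$, where $\ol P$ are new predicates on
points. We consider theories $\T=\T_0\cup\K$, where $\K$ is a universal
sentence.

\begin{lem}\label{finite}
Specifications are preserved under substructures. A structure satisfies a
specification if all its finite substructures do.
\end{lem}
{\em Proof:} For the first claim, restrict the witnesses for $\ol P$. For the
second, note that in a fixed structure each instance $\phi(\ol a)$ is a Boolean
function of finitely many atoms $P(\ol b)$. Any finitely many instances lie in
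a finite substructure and can be satisfied together. Propositional compactness
gives the claim. \QED

\medskip\noindent
{\bf Symbol elimination.} A {\em parameter signature} is a signature
$\Omega\subseteq\Pi$ containing $\Pi_0$ and the sort of points. The next lemma
uses instantiation and purification as in \cite[Algorithm 1]{PMS}.

\begin{lem}\label{elim}
Let $\Theta$ be a Boolean combination of specifications, $\Omega$ a parameter
signature and $n\ge1$. One can compute an $\Omega$-matrix
$[\Theta]^\Omega_n(y_1,\dots,y_n)$ which holds at $\ol a$ in an
$\Omega$-structure $\A$ iff $\A[\ol a]$ has an expansion satisfying $\Theta$.
It can be chosen quantifier-free if $\T_0$ has effective quantifier
elimination. If $\T_0$ is decidable, one can decide whether $\Theta$ has a
model with at most $n$ points.
\end{lem}
{\em Proof:} Distinguish cases according to the equalities among $\ol y$, and
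choose one variable from each equality class. Replace universal point
quantifiers by conjunctions over these representatives, and point equalities by
truth values. Replace each $\exists P$ by the disjunction over all truth
assignments to the $P$-atoms. Remove the predicates outside $\Omega$ by an
outermost disjunction of the same kind. Replace the terms whose function symbol
is outside $\Omega$ by existentially quantified base variables. This is correct
because different tuples of representatives denote different tuples of points.

To eliminate the base quantifiers, distinguish cases on the remaining predicate
atoms over points and treat the remaining extension terms as variables. For the
last claim take $\Omega$ minimal, so that each case yields a $\Pi_0$-sentence.
\QED

\section{Checking entailment: arbitrary premises}\label{arbitrary}

\begin{defi}
A specification $\Phi$ is {\em $n$-bounded} if every model of $\T$ violating
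$\Phi$ has a substructure with at most $n$ points violating $\Phi$. It is
{\em bounded} if this holds for some $n\ge1$. An {\em obstruction} is a finite
model of $\T$ which violates $\Phi$ while all its proper substructures satisfy
$\Phi$.
\end{defi}
By Lemma~\ref{finite}, $\Phi$ is unbounded iff it has arbitrarily large
obstructions. If $\Phi$ is equivalent modulo $\T$ to a universal sentence with
$n$ point variables, it is $n$-bounded. Conversely, an $n$-bounded $\Phi$ is
equivalent modulo $\T$ to $\forall\ol y\,[\Phi]^\Pi_n$.

Given specifications $\Phi_1,\Phi_2$, call a universal $\Omega$-sentence
$\Gamma$ {\em sufficient} if $\Gamma\wedge\Phi_1\models_\T\Phi_2$. It is a
{\em weakest constraint} if it is sufficient and is entailed, modulo $\T_0$, by
every sufficient universal $\Omega$-sentence.

\subsection{Case 1: The conclusion is bounded}

\begin{thm}\label{bounded}
Let $\Phi_1$ be any specification and let $\Phi_2$ be $n$-bounded. Given
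$\K,\Phi_1,\Phi_2$ and $n$:
\begin{itemize}
\item[(1)] If $\T_0$ is decidable, we can decide whether
$\Phi_1\models_\T\Phi_2$.
\item[(2)] For every parameter signature $\Omega$ we can compute a weakest
constraint. Its matrix is quantifier-free if $\T_0$ has effective quantifier
elimination.
\end{itemize}
\end{thm}
{\em Proof:} Let $\Theta=\K\wedge\Phi_1\wedge\neg\Phi_2$. By boundedness and
Lemma~\ref{finite}, every model of $\Theta$ has a substructure with at most $n$
points which satisfies $\Theta$. With Lemma~\ref{elim} this gives (1) and shows
that $\Gamma=\forall\ol y\,\neg[\Theta]^\Omega_n$ is sufficient.

Let $\Gamma'$ be sufficient, and suppose that a model $\A$ of $\Gamma'$
violates $\Gamma$ at $\ol a$. Then $\A[\ol a]$ satisfies $\Gamma'$ and has an
expansion satisfying $\Theta$. This contradicts sufficiency. \QED

\medskip\noindent
The entailment theorem for theory extensions in \cite{PMS} is the case where
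$\Phi_1,\Phi_2$ are the two universal equivalents. That theorem permits several
point sorts and point constants, and so does the proof above. One lists enough
variables of each sort in $\ol y$ to cover the constants too, and distinguishes
cases in Lemma~\ref{elim} on which variable equals each constant.

\subsection{Case 2: The conclusion is unbounded}

The converse rests on the following observation. A universal premise cannot
demand that a point has a successor. It can, however, supply a solution of the
conclusion on all points other than that successor. If the conclusion fails,
the successor must then exist.

\begin{thm}\label{exact}
Let $\T_0$ be decidable, and fix $\T=\T_0\cup\K$ and a specification $\Phi_2$.
The following are equivalent:
\begin{itemize}
\item[(i)] $\Phi_2$ is equivalent modulo $\T$ to a universal sentence.
\item[(ii)] $\Phi_2$ is bounded.
\item[(iii)] The set of specifications $\Phi_1$ with $\Phi_1\models_\T\Phi_2$
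is decidable.
\item[(iv)] For every $\Phi_1$ and every parameter signature there is a weakest
constraint.
\end{itemize}
If these conditions fail, the set in (iii) is $\Pi^0_1$-complete.
\end{thm}
{\em Proof:} We have seen that (i) and (ii) are equivalent and imply (iii) and
(iv).

\smallskip\noindent
(iv) $\Rightarrow$ (i): Let $\Gamma=\forall y_1\dots y_n\,\gamma$, $n\ge1$, be
a weakest constraint for $\Phi_1=\top$ and $\Omega=\Pi$. Then
$\Gamma\models_\T\Phi_2$. Conversely, let $\A$ be a model of $\T$ and $\Phi_2$,
and let $\ol a$ be an $n$-tuple. The conjunction of ``there are at most $n$
points'' and $\forall\ol y\,[\Phi_2]^\Pi_n$ is a sufficient universal sentence
true in $\A[\ol a]$. Hence $\A[\ol a]\models\Gamma$, so $\gamma(\ol a)$ holds.
Thus $\A\models\Gamma$.

\smallskip\noindent
It remains to prove $\Pi^0_1$-completeness for unbounded $\Phi_2$, which also
gives (iii) $\Rightarrow$ (ii). By Lemmas~\ref{finite} and~\ref{elim},
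non-entailment is recursively enumerable.

For hardness, write $\Phi_2=\exists\ol Q\,\forall x_1\dots x_k\,\phi[\ol Q]$.
Let $M$ be a deterministic Turing machine with initial state $q_0$ and halting
state $q_h$. It starts on cell $0$ of a blank tape and never moves left of that
cell. We use new predicates $S$, ${\sf First}$, ${\sf Last}$, $H_q$ for each
state $q$, and $C_s$ for each tape symbol $s$. For each $Q\in\ol Q$ we also use
a copy $Q^0$ and a copy $Q^1$ with one more argument. The premise $\Phi_M$
quantifies all these predicates existentially and asserts the universal closures
of:
\[
\begin{array}{ll}
(1)& \big(S(x,z)\wedge S(y,z)\to x=y\big)\ \wedge\
     \big(S(x,y)\to\neg{\sf First}(y)\big),\\[3pt]
(2)& \bigwedge_{l}\neg{\sf First}(x_l)\to\phi[\ol Q^0],\\[3pt]
(3)& \neg{\sf Last}(u)\wedge\bigwedge_{l}\neg S(u,x_l)\to
     \phi[\ol Q^1(u,\cdot)],\\[3pt]
(4)& {\sf First}(t)\to H_{q_0}(t,t)\wedge C_{\sf blank}(t,i),\\[3pt]
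(5)& S(t,t')\wedge H_q(t,i)\wedge C_s(t,i)\to
     \big[\,C_{s'}(t',i)\wedge\big(S(i,j)\to H_{q'}(t',j)\big)\\
   & \hspace{3.6cm}\wedge\ \bigwedge_{s''}
     \big(j\ne i\wedge C_{s''}(t,j)\to C_{s''}(t',j)\big)\big],\\[3pt]
(6)& {\sf Last}(t)\to\neg H_q(t,i)\qquad\text{for all }q\ne q_h.
\end{array}
\]
There is one formula (5) for each transition $(q,s)\mapsto(q',s')$ with
$q\ne q_h$. It is displayed for a move to the right; for a move to the left,
$S(j,i)$ replaces $S(i,j)$. We show that $\Phi_M\models_\T\Phi_2$ iff $M$ does
not halt.

Suppose that $M$ halts after $m$ steps. Choose an obstruction with points
$a_0,\dots,a_n$, where $n\ge\max(m,1)$. Let $S$ consist of the pairs
$(a_i,a_{i+1})$, and put ${\sf First}=\{a_0\}$ and ${\sf Last}=\{a_n\}$. Let
$\ol Q^0$ witness $\Phi_2$ on the substructure omitting $a_0$. For $i<n$, let
$\ol Q^1(a_i,\cdot)$ witness it on the substructure omitting $a_{i+1}$. Then
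(1)--(3) hold. For $t\le m$, let $H_q(a_t,a_i)$ mean that at time $t$ the
machine is in state $q$ on cell $i$, and let $C_s(a_t,a_i)$ mean that this cell
then holds $s$. For $t>m$ make these atoms false. Then (4)--(6) hold, so the
entailment fails.

Suppose conversely that the entailment fails. By Lemma~\ref{finite} some finite
structure satisfies $\Phi_M\wedge\neg\Phi_2$. Fix witnesses for $\Phi_M$. Some
point $a_0$ is in ${\sf First}$, since otherwise (2) would give $\Phi_2$. In the
same way, (3) shows that every point outside ${\sf Last}$ has an $S$-successor.
By (1), an $S$-path starting at $a_0$ never repeats a point. So there is an
$S$-path $a_0,\dots,a_n$ of distinct points ending in ${\sf Last}$. If $M$ did
not halt, induction on $t\le n$ with (4) and (5) would show that all atoms
$H_q(a_t,a_i)$ and $C_s(a_t,a_i)$ describing the configuration at time $t$ are
true. Here the head stays within the path, because at time $t$ its position is
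at most $t$. For $t=n$ this contradicts (6). \QED

\medskip\noindent
If the new predicates are added to $\Pi$ as uninterpreted symbols, $\Phi_M$
becomes a universal first-order sentence. So the theorem of \cite{PMS}, which
allows such symbols, cannot be extended to even one unbounded conclusion without
restricting the premises.

\section{Checking entailment: guarded premises}\label{guarded}

From now on the base is the ordered field $\R$ with rational constants. Let $D$
be a possibly empty set of binary function symbols of $\Pi$, and let $\Met$
state that each $d\in D$ is a metric. We study $\Phi_1\models_\Met\Phi_2$. Any
further axioms are counted as part of the premise
$\Phi_1=\exists\ol P\,F_1$. We fix a rational {\em default value} $e$.

\begin{defi}
Two distinct points of a $(\Pi\cup\ol P)$-structure are {\em detached} if, on
every tuple containing both, all predicates are false and all functions outside
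$D$ have value $e$. A matrix is a {\em cell} if, in models of $\Met$, it is
false whenever two of its free variables denote detached points. A
{\em pattern} is a finite non-empty set of cells. The premise is {\em guarded}
if $F_1$ is given as a conjunction of sentences
$\forall\ol x\,\neg\bigwedge_{\psi\in\Delta}\psi$, where each $\Delta$ is a
pattern.
\end{defi}
Every matrix with at most one free variable is a cell. So is every conjunction
in which any two free variables occur together in a conjunct that is a predicate
atom over points. The other conjuncts may contain negation, disequality and
arbitrary arithmetic.

In a clause of a GMSNP sentence, the variables of each positive literal occur
in one negative literal. Grouping the literals accordingly shows that GMSNP
sentences are guarded.

\subsection{Marked structures}

Fix a guarded premise $\Phi_1$. We add predicates which record partial matches
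of its patterns.

A {\em piece} is a non-empty subset of one of the patterns; pieces of different
patterns are kept distinct. A {\em claim} is a pair $(\Delta,s)$, where $\Delta$
is a piece and $s$ is a partial map from the free variables of $\Delta$ to
points. Its {\em range} is the range of $s$. For each piece and each subset of
its free variables we introduce a predicate with these variables as arguments.
Every claim thus corresponds to an atom $W(\Delta,s)$, and we call the claim
true if this atom is.

Claims $(\Delta_1,s_1),\dots,(\Delta_l,s_l)$, $l\ge1$, are {\em compatible} if
the $\Delta_i$ are pairwise disjoint pieces of one pattern and, for $i\ne j$,
the maps $s_i,s_j$ are defined and equal on every variable common to $\Delta_i$
and $\Delta_j$. Their {\em join} is $(\bigcup_i\Delta_i,\bigcup_is_i)$. Their
{\em consequences} are the claims $(\bigcup_i\Delta_i,s)$ with
$s\subseteq\bigcup_is_i$.

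\begin{defi}
A {\em marked structure} is a finite $(\Pi\cup\ol P)$-model of $\Met$, expanded
by a linear order $\preceq$ on its points and by the predicates $W$, such that:
\begin{itemize}
\item[(W1)] If a cell $\psi$ of a pattern holds under an assignment $s$ of its
free variables, then $(\{\psi\},s)$ is true.
\item[(W2)] All consequences of compatible true claims are true.
\item[(W3)] For every pattern $\Delta$ of $\Phi_1$, the claim
$(\Delta,\emptyset)$ is false.
\end{itemize}
Its {\em header} is the interpretation of all nullary symbols, including the
nullary predicates $W$.
\end{defi}
Substructures of marked structures are marked and have the same header.

\begin{lem}\label{marking}
A finite $\Pi$-structure satisfies $\Met\wedge\Phi_1$ iff it has a marked
expansion.
\end{lem}
{\em Proof:} Given witnesses for $\ol P$, choose any linear order. Declare
$(\Delta,s)$ true iff $s$ extends to an assignment satisfying all cells in
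$\Delta$. Then (W1) and (W3) hold. So does (W2), because extensions of
compatible claims agree on common variables. Conversely, suppose that an
assignment satisfies a whole pattern $\Delta$ in a marked structure. Then (W1)
and (W2) make $(\Delta,\emptyset)$ true, contradicting (W3). \QED

\subsection{Completing partial structures}

We recall the notions needed from \cite{HN}, for finite relational structures.
Two distinct points are {\em adjacent} if they occur together in a tuple of some
relation. A structure is {\em irreducible} if any two distinct points are
adjacent. A {\em homomorphism-embedding} is a homomorphism which is an embedding
on every irreducible substructure. A structure has a {\em completion} in a class
$\Cl$ of irreducible structures if it has a homomorphism-embedding into a member
of $\Cl$.

An isomorphism-closed class $\Cl$ has {\em strong amalgamation} if any two
members which agree on their common points are substructures of a single
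member. It is {\em Ramsey} if for all $\A,\B\in\Cl$ and $l\ge1$ there is
$\C\in\Cl$ such that, for every $l$-colouring of the copies of $\A$ in $\C$,
some copy of $\B$ has all its copies of $\A$ in one colour.

\begin{thm}[Hubi\v cka and Ne\v set\v ril]\label{hn}
Let $L$ be a finite relational signature containing $\preceq$. Let $\Cl$ be a
class of finite $L$-structures linearly ordered by $\preceq$, closed under
isomorphisms and substructures, with strong amalgamation. Suppose there is $n$
such that a finite $L$-structure $\C$ has a completion in $\Cl$ whenever
\begin{itemize}
\item[(1)] $\C$ has a homomorphism-embedding into a finite linearly ordered
$L$-structure,
\item[(2)] all irreducible substructures of $\C$ are in $\Cl$, and
\item[(3)] all substructures of $\C$ with at most $n$ points have completions in
$\Cl$.
\end{itemize}
Then $\Cl$ is Ramsey.
\end{thm}
This is \cite[Theorem 2.1]{HN}, applied inside the class of all finite ordered
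$L$-structures, which is Ramsey by \cite[Theorem 2.3]{HN}.

\begin{lem}\label{ramsey}
Any finitely many marked structures with a common header $h$ belong to a Ramsey
class of marked structures with header $h$, and they embed into a single member
of this class.
\end{lem}
{\em Proof:} {\bf Step 1: The class.} Let $\delta\ge1$ bound the values of all
metrics in the given structures. Let $U$ consist of $0$, $\delta$ and all sums
of such values which are at most $\delta$. This set is finite and closed under
$(a,b)\mapsto\min(\delta,a+b)$. Let $\mu$ be its least positive element. Let $V$
consist of $e$ and the values of the other functions in the given structures.

Let $\Cl$ consist of the marked structures with header $h$ whose metrics take
values in $U$ and whose other functions take values in $V$, together with the
empty structure. We regard them as structures over a finite relational signature
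$L$. To do so, we omit the nullary symbols, which are always read from $h$, and
replace each function $f$ by the relations $f(\ol x)=c$ for $c\in U\cup V$. The
class is closed under substructures. Since $h$ is the header of a marked
structure, it satisfies the instances of (W1)--(W3) which involve no points.

\smallskip\noindent
{\bf Step 2: A completion.} Let $\C$ be a finite $L$-structure whose irreducible
substructures are in $\Cl$ and whose relation $\preceq$ extends to a linear
order. The entries of a tuple in a relation form an irreducible substructure, so
adjacent points are $\preceq$-comparable. Hence the irreducible substructures
are exactly those on {\em cliques}, i.e.\ on possibly empty sets of pairwise
adjacent points. In particular, each adjacent pair has a length $d(a,b)$ for
each $d\in D$. Assume:
\begin{itemize}
\item[(a)] For $d\in D$ and adjacent $a,b$, no path from $a$ to $b$ has
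$d$-length less than $d(a,b)$.
\item[(b)] If a consequence of compatible claims true in $\C$ has a clique as
its range, then it is true in $\C$.
\end{itemize}
We construct $\widehat\C\in\Cl$ on the same points which agrees with $\C$ on
every clique. The identity is then a homomorphism-embedding.

Extend $\preceq$ to a linear order and keep the predicates of $\Pi\cup\ol P$.
Give the functions outside $D$ the value $e$ on tuples which do not form
cliques. For $d\in D$, take the shortest-path distance truncated at $\delta$,
with value $\delta$ if there is no path. This is a metric with values in $U$.
Declare true in $\widehat\C$ all consequences of compatible claims true in $\C$.
By (a) and (b), nothing changes on cliques or in the header. In particular (W3)
holds.

Distinct points which are not adjacent in $\C$ are detached in the
$(\Pi\cup\ol P)$-reduct of $\widehat\C$. An assignment satisfying a cell
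therefore has a clique as its range. The substructure on that clique is in
$\Cl$, so (W1) holds.

For (W2), let the claims $(\Delta_i,s_i)$ be compatible, each being a
consequence of a compatible family ${\cal F}_i$ of claims true in $\C$. Suppose
that a variable $y$ occurs in members of ${\cal F}_i$ and of ${\cal F}_j$, where
$i\ne j$. Then $s_i(y)$ and $s_j(y)$ are defined and equal. Some member of
${\cal F}_i$ assigns $s_i(y)$ to $y$. By compatibility, so does every member of
${\cal F}_i$ in which $y$ occurs. The same holds for ${\cal F}_j$. Hence
$\bigcup_i{\cal F}_i$ is compatible, and every consequence of the
$(\Delta_i,s_i)$ is a consequence of this family. This proves (W2).

\smallskip\noindent
{\bf Step 3: Strong amalgamation.} Let $\B_1,\B_2\in\Cl$ agree on their
intersection, and let $\C$ be their union. The two orders have a common linear
extension, and every clique lies in $\B_1$ or in $\B_2$. By symmetry it suffices
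to check (a) and (b) for cliques in $\B_1$.

Consider a path between points of $\B_1$. Each excursion outside $\B_1$ lies in
$\B_2$ and has both ends in the intersection. By the triangle inequality in
$\B_2$, we can replace it by a direct step, or delete it if its ends coincide,
without increasing the length. The triangle inequality in $\B_1$ now gives (a).

For (b), let $(\Delta,s)$ be a consequence with range in $\B_1$. Split the
compatible family into the claims true in $\B_1$ and the others, which are true
in $\B_2$. If there are no others, use (W2) in $\B_1$. Otherwise their join
$(\Delta_2,s_2)$ is true in $\B_2$. Let $s_2'$ be the restriction of $s_2$ to
the variables with values in the intersection. By (W2), $(\Delta_2,s_2')$ is
true in $\B_2$, hence also in $\B_1$. It is compatible with the first group of
claims, because common variables have their values in the intersection.
Moreover, $(\Delta,s)$ is a consequence of that group together with
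$(\Delta_2,s_2')$. So it is true in $\B_1$.

Thus $\widehat\C$ contains $\B_1$ and $\B_2$. Taking disjoint structures, we
also obtain the joint embedding asserted in the lemma.

\smallskip\noindent
{\bf Step 4: Small substructures suffice.} Let $n$ be at least $\delta/\mu+1$
and at least the number of free variables of each pattern. Let $\C$ satisfy
(1)--(3) of Theorem~\ref{hn}. The map in (1) is strictly increasing on
comparable pairs, so $\preceq$ extends to a linear order.

A path violating (a) has length less than $\delta$, hence at most $n$ points. A
completion of the substructure on these points would violate the triangle
inequality. So (a) holds.

For (b), let $(\Delta,s)$ be a consequence of compatible true claims
$(\Delta_i,s_i)$. Their ranges together contain at most $n$ points. Let $g$ be a
homomorphism-embedding of the substructure on these points into some $\B\in\Cl$.
The claims $(\Delta_i,g\circ s_i)$ are compatible and true in $\B$, so
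$(\Delta,g\circ s)$ is true in $\B$. If the range of $s$ is a clique, $g$ is an
embedding on it, and $(\Delta,s)$ is true in $\C$.

By Step 2, $\C$ has a completion in $\Cl$. Theorem~\ref{hn} applies. \QED

\subsection{Hierarchical reduction to the base theory}

Let $\Phi_2=\exists\ol Q\,\forall x_1\dots x_k\,\phi$, $k\ge1$, be any
specification. The {\em type} of a possibly empty tuple $\ol a$ in a marked
structure is a pair $(\sigma,\ol v)$. The {\em shape} $\sigma$ lists the truth
values of all equalities $a_i=a_j$ and all predicate atoms
$R(a_{i_1},\dots,a_{i_l})$, including those for $\ol P$, $W$ and $\preceq$. The
vector $\ol v$ lists the values of all terms $f(a_{i_1},\dots,a_{i_l})$. Nullary
symbols are included, so a type determines the header. For each length there are
finitely many shapes.

For $Q\in\ol Q$ of arity $m$ and each shape $\sigma$ of $m$-tuples, introduce a
predicate $Q_\sigma$ on the corresponding real vectors. For each shape $\sigma$
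of $k$-tuples define two formulae, with one real variable in $\ol z$ for each
term:
\begin{itemize}
\item $\theta_\sigma(\ol z)$ states that $(\sigma,\ol z)$ is the type of a tuple
in a marked structure. Since substructures of marked structures are marked, it
is obtained by instantiating the equality axioms, the order axioms, $\Met$ and
(W1)--(W3) on the $k$ entries, and substituting $\sigma$ and $\ol z$.
\item $\phi_\sigma(\ol z)$ is obtained from $\phi$ by the same substitution. In
addition, each atom $Q(x_{i_1},\dots,x_{i_m})$ becomes $Q_{\sigma'}(\ol z')$,
where $(\sigma',\ol z')$ is the type induced on that tuple.
\end{itemize}
Let $N$ be the set of all sentences
$\forall\ol z\,(\theta_\sigma(\ol z)\to\phi_\sigma(\ol z))$. It is finite and
computable, and its only uninterpreted symbols are the $Q_\sigma$.

\begin{thm}\label{reduction}
Let $\Phi_1$ be guarded and let $\Phi_2$ be any specification over the real
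field. Then $\Phi_1\models_\Met\Phi_2$ iff the predicates $Q_\sigma$ can be
interpreted over $\R$ so that $N$ holds.
\end{thm}
{\em Proof:} ($\Leftarrow$) By Lemma~\ref{finite} it suffices to consider a
finite model of $\Met\wedge\Phi_1$. Mark it by Lemma~\ref{marking}. Let
$Q(\ol a)$ hold iff $Q_\sigma(\ol v)$ holds, where $(\sigma,\ol v)$ is the type
of $\ol a$. Then $N$ says that every $k$-tuple satisfies $\phi$.

\smallskip\noindent
($\Rightarrow$) By propositional compactness it suffices to satisfy finitely
many instances $\phi_\sigma(\ol v)$ with $\theta_\sigma(\ol v)$ true. Instances
with different headers share no atom $Q_{\sigma'}(\ol v')$, so we may assume a
common header. Each $(\sigma,\ol v)$ is realized in a marked structure. By
Lemma~\ref{ramsey}, all of them are realized in one member $\B$ of a Ramsey
class $\Cl$ of marked structures.

Let $m\ge1$ bound the arities in $\ol Q$. An interpretation of $\ol Q$ on a
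member of $\Cl$ colours each non-empty set of at most $m$ points: enumerate the
set increasingly and record the restriction of $\ol Q$. The number of colours
depends only on $\ol Q$ and $m$. Apply the Ramsey property successively to each
isomorphism type of substructure of $\B$ with at most $m$ points. We obtain
$\C\in\Cl$ in which, for every such colouring, there is a copy of $\B$ whose
isomorphic substructures of these sizes have equal colours.

By Lemma~\ref{marking}, $\C$ satisfies $\Met\wedge\Phi_1$, hence $\Phi_2$.
Choose witnesses for $\ol Q$ and a copy of $\B$ as above. In this copy the truth
value of $Q(\ol a)$ depends only on the type $(\sigma',\ol v')$ of $\ol a$. Give
this value to $Q_{\sigma'}(\ol v')$. Every $k$-tuple of the copy satisfies
$\phi$, so all the chosen instances hold. \QED

\medskip\noindent
If $\phi$ is a conjunction of constrained clauses with at most one positive
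$\ol Q$-literal each, then $N$ amounts to a set of constrained Horn clauses over
$\R$. Unlike the Horn clauses in \cite[Section 5.2]{PMS}, its constraints contain
no uninterpreted parameters.

\subsection{Deciding entailment for comparisons}

Call a matrix {\em ordinal} if it is quantifier-free and each numerical atom
compares, by $<$, $\le$ or $=$, two terms which are rational numbers or have the
form $f(\ol x)$. A specification is ordinal if its matrix is. For example,
$\Phi_{\sf rel}$ is ordinal. Even for ordinal specifications $N$ contains
addition, which comes from the triangle inequality.

\begin{thm}\label{decide}
For guarded ordinal premises $\Phi_1$ and arbitrary ordinal conclusions
$\Phi_2$, the problem whether $\Phi_1\models_\Met\Phi_2$ is decidable and
2NEXPTIME-complete. The signature and $D$ are part of the input, and numbers are
written in binary.
\end{thm}
{\em Proof:} By Lemma~\ref{finite}, containment for GMSNP is a special case. It
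is 2NEXPTIME-hard by \cite{BL}; see \cite[Theorem 1.1]{BPR}. For the upper bound
we decide satisfiability of $N$.

\smallskip\noindent
{\bf Step 1: Thin vectors.} Each $\theta_\sigma$ is a conjunction of a Boolean
combination of comparisons and of inequalities $z_i\le z_j+z_l$ between
variables which the comparisons force to be non-negative. Each $\phi_\sigma$
contains only comparisons and atoms $Q_{\sigma'}(\ol z')$. After rescaling $\R$
by a common denominator, all constants are integers in $[-\kappa,\kappa]$ for
some integer $\kappa\ge1$.

Call two vectors {\em similar} if their entries compare in the same way with
each other and with all these integers. The integers divide the rest of $\R$
into open intervals $I_{-\kappa},\dots,I_{\kappa+1}$, where $I_j=(j-1,j)$ except
that the first and last are unbounded. Put $\varepsilon=3^{-\kappa-2}$ and
\[
J_j=I_j\quad(j\le0),\qquad
J_j=\big(j-\tfrac32\,3^j\varepsilon,\ j-3^j\varepsilon\big)
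\quad(1\le j\le\kappa+1).
\]
For $j\ge1$ we have $J_j\subseteq I_j\cap(j-\frac12,j)$. A vector is {\em thin}
if each entry is an integer in $[-\kappa,\kappa]$ or lies in some $J_j$. Every
vector is similar to a thin one. We claim:
\begin{quote}
$(*)$\quad If $\theta_\sigma(\ol v)$ holds and $\ol v'$ is thin and similar to
$\ol v$, then $\theta_\sigma(\ol v')$ holds.
\end{quote}
Only the inequalities $a\le b+c$ between non-negative entries need checking. Let
$a',b',c'$ be the corresponding entries of $\ol v'$. If $a\le\max(b,c)$,
similarity gives $a'\le b'+c'$. Otherwise $a,b,c$ are positive. Let
$\alpha,\beta,\gamma$ be the ceilings of $a',b',c'$. They are the ceilings of
$a,b,c$ truncated at $\kappa+1$, so $\alpha\le\beta+\gamma$.
\begin{description}
\item[Case 1: $\alpha<\beta+\gamma$.] Then
$b'+c'>\beta+\gamma-1\ge\alpha\ge a'$.
\item[Case 2: $\alpha=\beta+\gamma$ and $a'$ is an integer.] Then
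$a=\alpha=\lceil b\rceil+\lceil c\rceil\ge b+c\ge a$. So $a,b,c$ are integers in
$[1,\kappa]$, and they equal $a',b',c'$.
\item[Case 3: $\alpha=\beta+\gamma$ and $a'\in J_\alpha$.] Since
$1\le\beta,\gamma\le\alpha-1$,
\[
(\beta-b')+(\gamma-c')<2\cdot\tfrac32\,3^{\alpha-1}\varepsilon
=3^\alpha\varepsilon<\alpha-a'.
\]
Hence $a'<b'+c'$.
\end{description}
This proves $(*)$.

\smallskip\noindent
{\bf Step 2: Invariant solutions.} We show that if $N$ has a solution, it has
one which is invariant under similarity. Let $l$ bound the lengths of all
vectors in $N$. A thin vector in a given similarity class is determined by
choosing a subset of prescribed size from each $J_j$. Apply the product Ramsey
theorem \cite{GRS} once for each predicate $Q_\sigma$ and each similarity class.
This gives $l$-element sets $X_j\subseteq J_j$ such that the given solution is
invariant under similarity on vectors over
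$X=\{-\kappa,\dots,\kappa\}\cup\bigcup_jX_j$.

Every vector of length at most $l$ is similar to one over $X$. So the
restriction of the solution to $X$ has a unique invariant extension to $\R$. To
see that this extension satisfies $N$, let $\theta_\sigma(\ol v)$ hold and
choose a similar $\ol v'$ over $X$. By $(*)$, $\theta_\sigma(\ol v')$ holds, and
hence so does $\phi_\sigma(\ol v')$. By invariance, $\phi_\sigma(\ol v)$ holds in
the extension.

\smallskip\noindent
{\bf Step 3: The algorithm.} Introduce a propositional variable for each
predicate $Q_{\sigma}$ and each similarity class of its arguments. For each
shape $\sigma$ of $k$-tuples and each similarity class of vectors $\ol z$,
compute a thin rational representative $\ol v$. By $(*)$, the class contains a
solution of $\theta_\sigma$ iff $\theta_\sigma(\ol v)$ holds. In that case,
record the propositional formula given by $\phi_\sigma(\ol v)$. By Step 2 and
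Theorem~\ref{reduction}, the entailment holds iff the recorded formulae are
jointly satisfiable.

Let $n$ be the size of the input. The number $\kappa$, the number of predicates
$W$, and the numbers of atoms, terms and axiom instances on each tuple
considered are at most $2^{n^{O(1)}}$. Hence there are at most
$2^{2^{n^{O(1)}}}$ shapes and similarity classes, and the representatives need
only exponentially many bits. The propositional problem can therefore be built
in doubly exponential time, and an assignment can be guessed and checked within
the same bound. \QED

\medskip\noindent
{\bf Parameters.} Let $\ol c$ be nullary function symbols of $\Pi$, and let $Z$
be the set of rational numbers occurring in $\Phi_1,\Phi_2$. A {\em comparison
constraint} is a Boolean combination of comparisons among $\ol c$ and $Z$.

\begin{cor}\label{params}
Under the assumptions of Theorem~\ref{decide}, one can compute the weakest
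sufficient comparison constraint. If $D=\emptyset$, it holds for exactly those
values of $\ol c$ for which the entailment holds.
\end{cor}
{\em Proof:} There are finitely many satisfiable constraints $\chi$ which decide
all comparisons. Each $\neg\chi$ has no free variables and is therefore a cell.
So $\chi\wedge\Phi_1$ can be written as a guarded ordinal premise, and
Theorem~\ref{decide} decides whether $\chi$ is sufficient. Take the disjunction
of the sufficient $\chi$.

Two values of $\ol c$ satisfying the same $\chi$ are related by an order
automorphism of $\R$ fixing $Z$. Applying it to all function values preserves
ordinal specifications and their negations. If $D=\emptyset$, it thus turns a
counterexample for one value into a counterexample for the other. \QED

\medskip\noindent
{\bf Remark.} Theorem~\ref{decide} fails if the conclusion may use addition,
even for $\Phi_1=\top$ and $D=\emptyset$. This follows by the usual encoding of
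computations. Let $f$ be a unary function. In formulae (4) and (5) of
Section~\ref{arbitrary}, read ${\sf First}(x)$ as $f(x)=0$, $S(x,y)$ as
$f(y)=f(x)+1$, and $j\ne i$ as $f(j)\ne f(i)$. Let $\Phi_2$ state that some
$H_q,C_s$ satisfy these formulae with $H_{q_h}$ empty. If $M$ halts after $m$
steps, the points $0,\dots,m$ with $f(i)=i$ violate $\Phi_2$. If $M$ does not
halt, every structure satisfies $\Phi_2$. Indeed, let $H_q(t,i)$ and $C_s(t,i)$
describe cell $f(i)$ at time $f(t)$ when $f(t)\in{\mathbb N}$, treating cells
outside ${\mathbb N}$ as blank, and let them be false otherwise.

\section{Application: Inclusion between graph classes}\label{application}

\begin{ex}{\em
Let $\pi^i,\pi^e,\pi^t$ be uninterpreted predicates. For this case an infinite
saturation is exhibited in \cite[Section 5.1]{PMS}. The violation of each of the
three axioms is a cell, since its $\pi$-atom contains all variables. The
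definitions of a transformed edge relation $F$ are guarded too. For instance,
$F=E\cup E^{-1}$ forbids the cells
\[
F(x,y)\wedge\neg E(x,y)\wedge\neg E(y,x),\quad
E(x,y)\wedge\neg F(x,y),\quad E(y,x)\wedge\neg F(x,y).
\]
So Theorem~\ref{decide} decides all inclusions between classes built from such
axioms by intersection, $\cdot^+$ and $\cdot^-$.

The premise may also axiomatize a cost function $d\notin D$. For $e>0$, the
formulae $d(x,y)<0$, $d(x,y)\ne d(y,x)$, $d(x,x)\ne0$ and
$x\ne y\wedge d(x,y)=0$ are cells. Together with the choice $d\in D$, this covers
all the theories of distances in \cite[Section 3.2]{PMS}.}\QEX
\end{ex}

\begin{ex}{\em
For a metric $d$, geometric premises can often be made guarded by
parametrizing their edge relation. Assume $\forall u\,r(u)\le1$, which is a
guarded sentence. The class ${\bf MinDG}(r)\cap{\bf MaxDG}(1)$ requires an edge
when $u\ne v$ and $d(u,v)\le r(u)$, and forbids one when $d(u,v)>1$. Its edge
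relations are exactly those defined by
\[
(u\ne v\wedge d(u,v)\le r(u))\ \vee\ (X(u,v)\wedge d(u,v)\le1)
\]
with an arbitrary predicate $X$. The class ${\bf CRG}$ has the transfer
condition $u\ne w\wedge d(u,w)\le d(u,v)$. On finite metric spaces its edge
relations are exactly those defined by
\[
(u\ne v\wedge d(u,v)\le\rho(u))\ \vee\ (u=v\wedge X(u,u))
\]
with arbitrary $X$ and $\rho$. To obtain $\rho(u)$, take the largest length of an
edge leaving $u$, or $0$ if there is none.

Add $X$ and $\rho$ to $\Pi$ and substitute the defining formula, symmetrized if
required, for the edge relation in the conclusion. By Lemma~\ref{finite} this
does not change the answer. Theorem~\ref{decide} therefore decides, over all
metric spaces, whether either class or its image under $\cdot^+$ or $\cdot^-$ is
included in a class given by any ordinal specification. This applies in
particular to the quasi unit disk graphs
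$({\bf MinDG}(r)\cap{\bf MaxDG}(1))^-$, and to target classes built from the
axioms of Example~\ref{relay}.}\QEX
\end{ex}

\section{Conclusions}\label{conclusions}

For predicates on points and decidable base theories, a fixed conclusion has a
decidable entailment problem from arbitrary premises exactly when it has a
universal equivalent. For guarded premises over the reals, entailment of any
conclusion reduces to a satisfiability problem over the base structure. When
both formulae are ordinal, it is 2NEXPTIME-complete, also in the presence of
metrics.

For unbounded conclusions we compute constraints only on numerical constants.
By Theorem~\ref{exact}, weakest universal constraints on general parameters need
not exist, and it remains open in which cases they can be computed. Our results
on metrics concern all metric spaces, and they do not decide entailment
restricted to the Euclidean plane. The procedures have not been implemented.

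\end{document}
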